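# Near-Optimal Regret at Every Horizon for Adversarial Multiplayer Bandits without Collision Information or Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ labeled players who share $K>m$ arms for $T$ rounds against an oblivious adversary. They receive no collision information and have neither shared randomness nor a communication channel. We construct a strategy, based on a fixed public table, whose regret is at most

$$C\sqrt{mKT}\,\log^2(KT/\delta)$$

with probability $1-\delta$, for all $m,K,T$ and every reward sequence. The best previous bound, $O(m^{3/2}\sqrt{KT}\log^2(KT))$, is larger by a factor $m$ and holds in expectation. For $K\ge2m$, our bound matches the centralized lower bound up to the logarithmic factor at every horizon. A common schedule spreads through many simultaneous pairwise meetings. The scores of the arms then stay distributed among the players, and local responses within each block of rounds pay for the delay between global updates.

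## 1 Introduction

Players who choose the same arm in a multiplayer bandit all receive zero. Without collision information they cannot detect this event. Without shared randomness they start with no joint schedule that is hidden from the adversary. Gan [Gan26a] showed that regret of order $\sqrt T$, up to logarithms, is nevertheless possible. This leaves open how much decentralization costs in terms of the numbers of players and arms.

We show that, with at least twice as many arms as players, it costs at most a squared logarithm, whatever the horizon.

### 1.1 Model and result

We use the model of [Gan26a]. Fix integers $2\le m<K$ and $T\ge1$, and put $[q]=\{1,\dots,q\}$. Players $0,\dots,m-1$ know these parameters, their own labels, and the round number. An adversary fixes a matrix $r\in[0,1]^{T\times K}$. In round $t$, player $i$ selects $A_{i,t}\in[K]$, and its only feedback is

$$Y_{i,t}=r_t(A_{i,t})\,\mathbf 1\{A_{i',t}\ne A_{i,t}\text{ for all }i'\ne i\}.$$

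The players have independent private random sources. A randomized constructor may publish a table before play. The adversary sees the whole table before choosing $r$, so the table is part of the description of the strategy.

Write $x(S)=\sum_{a\in S}x_a$. The realized and expected regrets are

$$\mathfrak R_T=\max_{|S|=m}\sum_{t=1}^Tr_t(S)-\sum_{t=1}^T\sum_{i=0}^{m-1}Y_{i,t},\qquad R_T=\mathbb E\,\mathfrak R_T,$$

where the table is fixed and the expectation is over private randomness. For $\delta\in(0,1]$, set

$$N=\lceil 2Km(T+1)/\delta\rceil .$$

The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

**Theorem 1 (Regret at every horizon).** *For all $2\le m<K$, $T\ge1$ and $\delta\in(0,1]$, there are a Monte Carlo public constructor and a private-randomness strategy with the following property. With probability at least $1-CN^{-32}$, the published table satisfies, for every reward matrix,*

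$$\Pr\big(\mathfrak R_T>C\sqrt{mKT}\log^2N\big)\le 1/N\le\delta .$$

*In particular, the choice $\delta=1$ gives*

$$R_T\lesssim\sqrt{mKT}\,\log^2\big(2Km(T+1)\big).$$

*The table size and the running times of the constructor and the players are polynomial in $N$.*

The centralized rate $\sqrt{mKT}$ is well known [ABL14]. We record the lower bound in a form that covers all horizons, and include its standard proof in Section 8.

**Proposition 2 (Centralized lower bound).** *If $K\ge2m$, every strategy has $R_T\ge\frac1{400}\min\{mT,\sqrt{mKT}\}$ on some reward matrix.*

**Comparison with the previous bounds.** The following bounds hold in this model for all $m,K,T$.

| Source | Regret | Guarantee |
|---|---|---|
| [BLPS20] | $\widetilde O(mK^{3/2}T^{1-1/(2m)})$ | expectation |
| [Gan26a] | $O(K^{5/2}\sqrt T\log^2(KT))$ | expectation |
| [Gan26b], the revision of [Gan26a] | $O(m^{3/2}\sqrt{KT}\log^2(KT))$ | expectation |
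| Theorem 1 | $O(\sqrt{mKT}\log^2(KT))$ | expectation and high probability |

For $K\ge2m$, Theorem 1 and Proposition 2 determine the minimax regret up to a factor $O(\log^2(KT))$. There is no additive start-up term. The bound of [Gan26b] beats the trivial bound $mT$ only after about $mK$ rounds, up to logarithms. Ours does so after about $K/m$ rounds, which can be long before any single player has tried every arm.

We do not claim that the logarithmic factor is necessary, or that the bound is tight when $K-m$ is much smaller than $m$. Our table is a larger polynomial than that of [Gan26a].

### 1.2 Positive support and regret

Section 8 reduces the problem to binary rewards, so until then $r_t(a)\in\{0,1\}$. Let $S^*$ be a best set of $m$ arms, which we call the comparator. The *support* of round $t$ is $g_t=\sum_ar_t(a)$, and the support of a set of rounds is the sum of its $g_t$. Because $r_t(S^*)\le g_t$, communication can be charged to support instead of time. This principle is due to [Gan26a].

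### 1.3 Why the factor $m$ can be removed

In [Gan26b], one coordinator teaches the common schedule to every player, collects all scores, and sends all assignments. One reassignment costs about $mK$ in support, and at most one observation is recorded per round. Near $T=K/m$, our whole budget is about $K$. All these tasks must therefore run in parallel, with polylogarithmically many messages per player in each update.

In our initialization, every player who has learned the schedule passes it on. In our learner, each arm has an owner, who makes all recorded observations of that arm and never transmits its score. When an owner leaves its assigned arm to explore, other players shift to keep the correct marginals. Finally, the players coordinate only once per block. A player who holds two arms can favor the one that has done better in the current block. This earns a quadratic gain that cancels the cost of the delayed update, and also absorbs the variance of the block's random assignment.

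### 1.4 Organization

Section 3 fixes parameters and conventions. Section 4 treats initialization, Section 5 the learner, and Section 6 communication. Section 7 combines them, and Section 8 passes to a fixed table. Section 9 discusses computation. The appendices bound decoding errors and construct the codes.

## 2 Related work

**Stochastic rewards.** Liu and Zhao [LZ10] proved logarithmic regret for decentralized players. Lugosi and Mehrabian [LM22] and Huang, Combes, and Trinh [HCT22] treated the model without collision information. Bubeck, Budzinski, and Sellke [BBS21] obtained square-root regret without collisions by using shared randomness.

**Adversarial rewards.** With collision information, Alatur, Levy, and Krause [ALK20] obtained regret of order $T^{2/3}$, and Bubeck, Li, Peres, and Sellke [BLPS20] obtained $\widetilde O(\sqrt T)$ for two players. The latter paper also shows that an adaptive adversary forces linear regret when there is no shared randomness. Shi and Shen [SS21] dispensed with collision information under restrictions on the zero rewards. The closest results are the two versions of Gan's paper compared above.

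**Sources of the techniques.** From [Gan26a] we take support charging, hashed collision messages, and the analysis through a reference execution. Replacing shared randomness by an index into a table goes back to Ahlswede [Ahl78] and Newman [New91]. The pairwise meeting of Section 4 is adapted from [Gan26b]. There, a player holds an arm chosen by multiplicative weights, sends a private identifier, and receives a reply keyed to it. Our addition is to run such meetings simultaneously among all players. Epidemic broadcast is familiar in jammed radio networks [CZ19].

Cesa-Bianchi et al. [CCC+26] use gains made within a block to pay for the second-order term of blockwise exponential weights, for one learner with switching costs. Section 5 applies this principle to $m$ distributed players through a different construction. We also use the optimistic estimates of Exp3.P [ACFS02], systematic sampling [Mad49], wrap-around scheduling [McN59], and approximate counting [Mor78].

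## 3 The algorithm in brief

The table contains two families of binary codes and $M$ independent *rows*. A row lists all random variables that the players use in common. These variables are mutually independent and are introduced where needed. Player 0 privately draws a uniform index $J\in[M]$. A player who knows $J$ is *informed* and uses row $J$.

Initialization proceeds in *windows* of $w$ rounds, in which informed players pass on $J$. A roll call then makes each player *confirmed*, meaning that it knows that everybody is informed. Learning proceeds in *blocks* of $B$ rounds. In each block the players first compute a *plan* and then play it. A clock driven by positive rewards controls the change from planning to play. Windows and blocks are two fixed partitions of $[T]$ into intervals, whose last members may be shorter.

**Parameters.** Put $\ell=\lceil\log_2N\rceil$ and

$$V=\sqrt{mKT}\,\ell^2,\quad L=32\ell,\quad Q=C_Q\ell,\quad M=N^7,\quad w=\Big\lceil\tfrac1\ell\sqrt{mT/K}\Big\rceil,\quad B=\Big\lceil\ell\sqrt{KT/m}\Big\rceil ,$$

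where $C_Q$ is a large universal integer. Let $C_b$ be a large universal constant, chosen last. If $mT\le C_bK\ell^4$, any strategy has regret at most $mT\le\sqrt{C_b}\,V$. We therefore assume $mT>C_bK\ell^4$. Then $N>C_b$ and

$$\sqrt{C_b}\,K\ell^3/m\le B\le T,\qquad Kw\ell^3+m\ell\lceil T/w\rceil+mB\ell+K\ell^3\lceil T/B\rceil\lesssim V.\tag{1}$$

**The reference execution.** Fix a binary matrix $r$, a value of $J$, and codes satisfying Lemma 4 below. The *reference execution* follows the protocol with two changes. An uninformed player tests only the true index $J$. The reader of a message tests only the word that has been posted for it, if there is one. Sections 4–7 analyze this execution, with probability taken over a freshly sampled row and the private randomness. An event is *likely* if it fails with probability $O(N^{-2})$.

We repeatedly use the following standard martingale bounds.

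**Lemma 3 (Concentration).** *Let $(X_t)$ be a finite adapted sequence of bounded variables, let $\mathbb E_t$ be conditional expectation before step $t$, and let $\theta>0$. Each conclusion below holds with probability at least $1-N^{-4}$.*

*(a) If $X_t\le\theta$, then $\sum X_t\le\sum(\mathbb E_tX_t+\mathbb E_tX_t^2/\theta)+4\theta\ell$.*

*(b) If $0\le X_t\le\theta$, then $\sum X_t\le2\sum\mathbb E_tX_t+4\theta\ell$.*

*(c) If $0\le X_t\le\theta$, then $\sum\mathbb E_tX_t\le2\sum X_t+16\theta\ell$.*

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, the exponentials of the partial sums of $(X_t-\mathbb E_tX_t)/\theta-\mathbb E_tX_t^2/\theta^2$ form a supermartingale. Markov's inequality gives (a). Using $X_t^2\le\theta X_t$ gives (b). For (c), apply (a) to $-X_t$ with parameter $2\theta$. $\square$

## 4 Initialization

The table contains independent fair bits $\alpha_\nu(t)$ and $\varphi_{\nu,j}(t)$ for *keys* $\nu\in[M]$, indices $j\in[M]$, and rounds $t\in[T]$. Appendix B proves the following.

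**Lemma 4 (Codes).** *With probability at least $1-N^{-32}$, both statements hold.*

*(i) On every set of $Q$ rounds, fewer than $L$ of the patterns $\alpha_\nu$ vanish identically.*

*(ii) On every set of $100Q$ rounds, at least $3M/4$ of the patterns $\alpha_\nu$ have at least $25Q$ zeros. For each $j$, the same is true of the patterns $\varphi_{\nu,j}$.*

### 4.1 Meetings

Put $L'=\min\{m,L\}$. Before play, player $i$ forms a private list $\mathcal A_i$ by including each arm independently with probability $L'/m$. Let $d_i=|\mathcal A_i|$. The player keeps weights $\omega_a$ for $a\in\mathcal A_i$, initially one, with sum $\Omega$.

**Algorithm 1** (One window of initialization at player $i$).

1. Draw a uniform key $\nu$. With probability $1/(4L)$, provided $d_i>0$, become a *host* and draw a *station* $a\in\mathcal A_i$ with probability $\pi(a)=\omega_a/(2\Omega)+1/(2d_i)$. Otherwise become a *visitor* and draw a uniform station in $[K]$.
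2. Start with pattern $\alpha_\nu$ if uninformed, and with the zero pattern if informed.
3. In each round, *listen* with probability $1/2$ by playing the station. When not listening, play the station if the current pattern bit is one, and a fresh uniform arm if it is zero. A listening round with a positive observation is a *hit*.
4. If informed, wait for the $Q$th hit of the window. Choose uniformly a key $\nu'$ such that $\alpha_{\nu'}$ vanishes on these $Q$ hits, if there is one. Use pattern $\varphi_{\nu',J}$ for the rest of the window.
5. If uninformed, test all indices after each hit of the window from the $Q$th onward. Index $j$ passes if $\varphi_{\nu,j}$ vanishes on the last $Q$ hits. Adopt the first index that passes, and be informed from the next window.
6. A host with at least $200Q$ hits *reinforces* its station $a$ by adding $\min\{\omega_a,\Omega/d_i\}$ to $\omega_a$.

The row contains a fair bit $\xi_h$ for each window $h$. Uninformed players always run Algorithm 1. Informed but unconfirmed players run it when $\xi_h=0$, and attend the roll call when $\xi_h=1$. For the analysis, every player makes the draws of step 1 in every window, independently of $\xi_h$.

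A window is *early* if some player is uninformed at its start. Nobody is confirmed during an early window (Section 6.2), so everybody runs Algorithm 1 if $\xi_h=0$. An arm is *usable* in a window if it is positive in at least $200Q$ of its rounds. It is *rich* if it is positive in at least $2400Q$.

**Lemma 5 (One meeting).** *Condition on the history before an early window, on $\xi_h=0$, and on all roles and stations.*

*(i) If a host is the only player with station $a$, and $a$ is rich, it reinforces with probability at least $1/2$.*

*(ii) Suppose exactly two players have station $a$, exactly one of them is informed, and $a$ is usable. Then the other becomes informed with probability at least $1/(4L)$.*

*Proof.* Given the past, the players act independently, and a player with another station plays $a$ with probability at most $1/K$. Also $(1-1/K)^{m-1}\ge1/e$. In case (i), each positive round of $a$ gives a hit with conditional probability at least $1/(2e)>1/6$. Chernoff's inequality proves (i).

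For (ii), let $P_1$ be the first $100Q$ positive rounds of $a$ in the window, and let $P_2$ be the next $100Q$. Let $\nu$ be the uninformed player's key. By Lemma 4(ii), with probability at least $1/2$, the pattern $\alpha_\nu$ has at least $25Q$ zeros on $P_1$ and $\varphi_{\nu,J}$ has at least $25Q$ zeros on $P_2$. Fix such a key.

At each zero of $\alpha_\nu$ in $P_1$, the informed player has a hit with conditional probability at least $1/(4e)>1/11$. So with probability at least $3/4$ it has $Q$ hits by the end of $P_1$. A hit implies that the other player was absent, hence $\alpha_\nu$ vanishes on all these hits. By Lemma 4(i), the informed player then selects $\nu'=\nu$ with probability at least $1/L$.

In that case the same argument gives the uninformed player $Q$ hits in $P_2$ with probability at least $3/4$. The pattern $\varphi_{\nu,J}$ vanishes on them, so $J$ passes. The product of the four probabilities exceeds $1/(4L)$. $\square$

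### 4.2 Spreading the index

**Proposition 6 (Cost of the early windows).** *It is likely that the comparator earns $O(V)$ in the early windows.*

*Proof.* **Lists.** By Chernoff's inequality, it is likely that every arm belongs to between $L'/2$ and $2L'$ lists, and that every list contains at most $2L'$ arms of $S^*$. If $L'=m$, this holds surely. Condition on such lists. Given the history before a window, any specified set of at most $m-1$ players avoids a specified station with probability at least

$$\big(1-\tfrac1{4L}\big)^{2L}\big(1-\tfrac1K\big)^{m-1}\ge\tfrac1{2e}.\tag{2}$$

All sums below run over early windows.

**Growth of the informed set.** Let $f$ players be informed at the start of window $h$, and put $s=\min\{f,m-f\}$. Let $y_h$ be the conditional expected number of hosts with a usable station. If $\xi_h=0$, let $Z_h$ count the meetings as in Lemma 5(ii) whose uninformed member becomes informed. Otherwise put $Z_h=0$. These meetings involve disjoint pairs of players, so $Z_h\le s$.

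For every host there are at least $s$ players of the opposite status. Each of them visits a specified station with probability at least $1/(2K)$. By (2) and Lemma 5,

$$\mathbb E_hZ_h\ge\frac12\cdot y_h\cdot\frac s{2K}\cdot\frac1{2e}\cdot\frac1{4L}.$$

The potential $\log\frac f{m+1-f}$ increases with $f$ and lies in $[-\log m,\log m]$. In window $h$ it grows by at least $\log(1+Z_h/s)$ if $s=f$, and by at least $Z_h/(s+1)$ otherwise. Both quantities are at least $Z_h/(2s)$. Hence $\sum_hZ_h/s\le4\log m$.

Lemma 3(c), applied to $Z_h/s$, now shows that $\sum_hy_h\lesssim K\ell^2$ is likely. Let $F_i$ count the reinforcements by player $i$ in early windows. Only a host with a usable station can reinforce. By Lemma 3(b) with $\theta=m$, it is likely that

$$\sum_iF_i\lesssim K\ell^2.\tag{3}$$

**Rich windows.** Fix $i$ and $a\in\mathcal A_i$, and put

$$X_h=\mathbf 1\{i\text{ reinforces }a\text{ in window }h\}/\pi(a)\in[0,2d_i].$$

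Every reinforcement raises $\log\Omega$ by at most $1/d_i$. A reinforcement of $a$ raises $\log\omega_a$ by at least

$$\tfrac12\min\{1,\Omega/(d_i\omega_a)\}\ge1/(4d_i\pi(a)).$$

Since $\omega_a\le\Omega$, we obtain $\sum_hX_h\le4F_i+4d_i\log K$.

When $a$ is rich, (2) and Lemma 5(i) give $\mathbb E_hX_h\ge c/L$. Let $n_a$ count the early windows in which $a$ is rich. By Lemma 3(c), it is likely that

$$n_a\lesssim L(F_i+d_i\ell)\qquad\text{for all }i\text{ and }a\in\mathcal A_i.$$

Sum this over all pairs $(i,a)$ with $a\in S^*\cap\mathcal A_i$. Each $a\in S^*$ occurs at least $L'/2$ times, and each $i$ at most $2L'$ times. Together with (3) and $\sum_id_i\le2KL$, this gives $\sum_{a\in S^*}n_a\lesssim K\ell^3$. The comparator's reward in early windows is therefore at most

$$w\sum_{a\in S^*}n_a+2400\,Qm\lceil T/w\rceil\lesssim V.\qquad\square$$

## 5 The block learner

This section describes an *ideal block*, in which everybody knows the plan from the first round. Set

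$$\eta=\frac1{1024B},\qquad\gamma=\frac{16L\ell}B,\qquad\beta=\frac1{2L},\qquad D=8KB.$$

By (1), $\gamma\le m/K$. The *grid* is $D^{-1}\mathbb Z$, and it contains $\gamma$.

### 5.1 Owners and the potential

The row contains a uniformly random partition of $[K]$ into groups $\mathcal G_0,\dots,\mathcal G_{m-1}$ of prescribed sizes $\lfloor K/m\rfloor$ or $\lceil K/m\rceil$. For $a\in\mathcal G_i$, player $i$ is the *owner* $o(a)$ and stores a score $z_a$, initially zero. Order the arms by owner and then by label. Define

$$\mathcal P=\{x\in[\gamma,1]^K:\ x([K])=m,\ x(\mathcal G_i)\le L-1\text{ for all }i\},$$

$$\operatorname{Ent}(x)=-\sum_a\big[x_a\log x_a+(1-x_a)\log(1-x_a)\big],\qquad\Phi(z)=\max_{x\in\mathcal P}\big\{\langle x,z\rangle+\operatorname{Ent}(x)/\eta\big\}.$$

The uniform vector $(m/K)\mathbf 1$ has group masses at most two, so it lies in $\mathcal P$. Let $x^*=x^*(z)$ be the maximizer. Its coordinates are below one, since the entropy has infinite slope at one. The function $\Phi$ is nondecreasing in each coordinate, and $\Phi(0)\le m\log(eK/m)/\eta\lesssim V$.

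**Lemma 7 (Comparator and stability).** *It is likely that $x^\circ=(1-\gamma K/m)\mathbf 1_{S^*}+\gamma\mathbf 1$ belongs to $\mathcal P$. Moreover, for $y\in[0,7B]^K$ and $\bar G\in[0,B]$,*

$$0\le\Phi(z+y)-\Phi(z)-\langle x^*,y\rangle\le\min\Big\{7mB,\ \eta\sum_ax^*_a(1-x^*_a)(y_a-\bar G)^2\Big\}.$$

*Proof.* A given group contains $L$ or more arms of $S^*$ with probability at most $\binom mL(2/m)^L\le2^{-L}$. If no group does, then $x^\circ\in\mathcal P$. Indeed, $x^\circ$ is a convex combination of $\mathbf 1_{S^*}$ and the uniform vector, and its coordinates are at least $\gamma$.

The bounds $0$ and $7mB$ follow from the definition of $\Phi$. Let $\mathrm{kl}$ denote binary relative entropy. First-order optimality gives, for $x\in\mathcal P$,

$$\langle x,z\rangle+\operatorname{Ent}(x)/\eta\le\Phi(z)-\eta^{-1}\sum_a\mathrm{kl}(x_a,x_a^*).$$

Also $\langle x-x^*,y\rangle=\sum_a(x_a-x_a^*)(y_a-\bar G)$, because the total masses agree. For $|s|\le1$ and $X\sim\mathrm{Bernoulli}(x_a^*)$, the variational formula for relative entropy gives

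$$(x_a-x_a^*)s-\mathrm{kl}(x_a,x_a^*)\le\log\mathbb Ee^{s(X-x_a^*)}\le x_a^*(1-x_a^*)s^2.$$

Take $s=\eta(y_a-\bar G)$, sum over $a$, and maximize over $x$. $\square$

A *rounding* of $x^*$ is a grid vector $x\in[\gamma,1]^K$ with $x([K])=m$ and $\|x-x^*\|_1\le1/B$. It satisfies $x(\mathcal G_i)\le L$.

### 5.2 The plan

Fix a rounding $x$. All intervals and arcs below are half-open.

**Assigned arms.** Lay the arms in order along $[0,m)$ as intervals of lengths $x_a$. Draw a uniform grid point $U\in[0,1)$, and assign to player $i$ the arm $a_i$ that covers $U+i$. Put

$$S=\{a_0,\dots,a_{m-1}\},\qquad u_a=|\mathbf 1_S(a)-x_a|,\qquad W=u(S)=u([K]\setminus S).$$

The assigned arms are distinct, since $x_a\le1$. The two expressions for $W$ therefore agree, and $0<W\le m$. We have $\Pr(a\in S)=x_a$. Each group contains at most $L$ assigned arms, and their indices are consecutive.

**Pairs.** Lay the arms of $S$ in order around a circle $[0,W)$, with arc lengths $u_a$. Lay the remaining arms around a second such circle. Draw independent uniform grid points $U',U''\in[0,W)$, and put $n=\max\{1,\lfloor W\rfloor\}$.

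With probability $W/(2n)\le1$, form $n$ pairs, and otherwise form none. For $0\le k<n$, pair $k$ consists of the arm at $U'+k$ on the first circle and the arm at $U''+k$ on the second. A pair is held by the player assigned to its first arm.

Let $G_a$ be the total reward of arm $a$ in the block. For pair $k=(a,b)$, put $\Delta_k=G_a-G_b$. Define

$$\Xi=\langle\mathbf 1_S-x,G\rangle,\qquad\bar G=\frac1W\sum_{a\in S}u_aG_a,\qquad\mathcal E=\sum_{a\in[K]}u_a(G_a-\bar G)^2.$$

**Lemma 8 (Moments of the plan).** *The pairs are disjoint, and*

$$\mathbb E\,\Xi=0,\qquad\Xi^2\le2m\mathcal E,\qquad\mathbb E\Big[\sum_k\Delta_k\,\Big|\,S\Big]=\frac\Xi2,\qquad\mathbb E\Big[\sum_k\Delta_k^2\,\Big|\,S\Big]=\frac{\mathcal E}2.$$

*Proof.* On either circle, distinct sample points are at distance at least one in both directions. Arcs have length at most one, so no arm is sampled twice.

The identity $\mathbb E\,\Xi=0$ follows from $\Pr(a\in S)=x_a$. Next,

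$$\Xi=\sum_{a\in S}u_a(G_a-\bar G)-\sum_{b\notin S}u_b(G_b-\bar G),$$

so Cauchy–Schwarz gives $\Xi^2\le2W\mathcal E$.

Given $S$, arms $a\in S$ and $b\notin S$ form a pair with probability

$$n\cdot\frac W{2n}\cdot\frac{u_au_b}{W^2}=\frac{u_au_b}{2W}.$$

Summing $G_a-G_b$ against these probabilities gives $\Xi/2$. For the squares, expand $G_a-G_b$ around $\bar G$. The cross term vanishes because $\sum_{a\in S}u_a(G_a-\bar G)=0$. $\square$

### 5.3 Playing the plan

Partition $[0,m-\beta W)$ into consecutive intervals in two ways. The *player intervals* $I_0,\dots,I_{m-1}$ have lengths $1-\beta u(\mathcal G_i\setminus S)$. The *arm intervals* $I'_0,\dots,I'_{m-1}$ have lengths $1-\beta u_{a_i}$. All these lengths lie in $[1/2,1]$ and are multiples of $1/(2LD)$.

For each round, the row supplies one of the four slots below, chosen uniformly. It also supplies fair bits $\epsilon_0,\dots,\epsilon_{m-1}$, a uniform residue $\rho$ modulo $L$, and a uniform multiple $U_t\in[0,1)$ of $1/(2LD)$.

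**Algorithm 2** (Learning action). Player $i$ plays $a_i$ unless the slot prescribes otherwise.

- **SWAP.** Call $i$ *inspected* if $i\equiv\rho\pmod L$, $\epsilon_i=0$, and either $o(a_i)=i$ or $\epsilon_{o(a_i)}=1$. For each inspected $i$, players $i$ and $o(a_i)$ exchange their assigned arms for this round, and the owner *records* $a_i$.
- **EXPLORE.** If $I_i$ contains a point of $U_t+\mathbb Z$, player $i$ plays $a_{i'}$, where $I'_{i'}$ contains that point. Otherwise it draws $b\in\mathcal G_i\setminus S$ with probability proportional to $u_b$, plays $b$, and records it.
- **PROBE.** The holder of a pair $(a,b)$ plays each of its arms with probability $1/2$. It keeps a *lead* $\Lambda$, which is zero at the start of the block. It adds its observation to $\Lambda$ if it played $a$, and subtracts it otherwise.
- **RESPOND.** The holder of $(a,b)$ plays $a$ with probability $\frac12+\frac\Lambda{2B}$, and $b$ otherwise.

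Let $O_{t,a}$ indicate that $a$ is recorded in round $t$, and let $p_a$ be its mean given the plan. After every learning action, player $i$ updates

$$z_a\leftarrow z_a+\frac{O_{t,a}Y_{i,t}+1/B}{p_a}\qquad(a\in\mathcal G_i).\tag{4}$$

Write $\widetilde Y$ for the total reward of the ideal block.

**Lemma 9 (One ideal block).** *Algorithm 2 causes no collision, whatever the values of the leads. The recording probabilities satisfy $p_a\ge x_a/(16L)\ge\ell/B$. Moreover,*

$$\mathbb E[\widetilde Y\mid\mathrm{plan}]\ge\langle x,G\rangle+\Big(1-\frac\beta4\Big)\Xi-\frac14\sum_k\Delta_k+\frac1{128B}\sum_k\Delta_k^2-m.\tag{5}$$

*Proof.* On SWAP, a player with bit zero takes part in an exchange only if it is inspected. A player with bit one takes part only as an owner. The assigned arms that it owns have distinct indices modulo $L$. The exchanges are thus disjoint, and the played set is $S$. An assigned arm has $p_a\in\{1/(16L),1/(8L)\}$.

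On EXPLORE, every interval contains at most one point of $U_t+\mathbb Z$. Players who have a point therefore play distinct arms of $S$. The others play outside $S$, in disjoint groups. An arm $a\in S$ is played with probability $1-\beta u_a$, and an arm $b\notin S$ with probability $\beta u_b$. The marginals are thus $\mathbf 1_S+\beta(x-\mathbf 1_S)$, and $p_b=x_b/(8L)$.

On PROBE and RESPOND, collisions are excluded because the pairs are disjoint and their second arms lie outside $S$.

If all leads were zero, the expected reward would be $G(S)-\beta\Xi/4-\frac14\sum_k\Delta_k$, where $G(S)=\langle x,G\rangle+\Xi$. For pair $k=(a,b)$, put $f_t=r_t(a)-r_t(b)$. Its expected lead before round $t$ is $\frac18\sum_{s<t}f_s$, with sums restricted to the block. The lead therefore adds expected reward

$$\frac1{64B}\sum_{s<t}f_sf_t=\frac{\Delta_k^2-\sum_tf_t^2}{128B}\ge\frac{\Delta_k^2}{128B}-1.$$

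There are at most $m$ pairs. $\square$

### 5.4 Learning bound

Let $y_a=\sum_t(O_{t,a}r_t(a)+1/B)/p_a$ be the score increment of the ideal block.

**Proposition 10 (The reward pays for the potential).** *Consider all blocks from a stopping time onward. For each block, let a vector $z$ and a rounding $x$ of $x^*(z)$ be determined by the preceding history. Let the plan and the ideal play use fresh randomness. Then it is likely that*

$$\sum_{\rm blocks}\big[\Phi(z+y)-\Phi(z)-\widetilde Y\big]\lesssim V.$$

*Proof.* Put $\bar y_a=\min\{y_a,7B\}$. Given the plan, the number of records of $a$ is binomial with mean at most $Bp_a$. It reaches $6Bp_a$ with probability at most $2^{-6Bp_a}\le N^{-6}$. Since $1/p_a\le B$, it is likely that $\bar y=y$ in every block.

Define

$$\Psi=\Phi(z+\bar y)-\Phi(z)-\langle x^*,\bar y\rangle,\qquad Z=\Psi-\Big(1-\frac\beta4\Big)\Xi+\frac14\sum_k\Delta_k-\frac1{128B}\sum_k\Delta_k^2.$$

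We have $\langle x^*,\bar y\rangle\le\langle x,y\rangle+7$. Hence (5) gives

$$\Phi(z+\bar y)-\Phi(z)-\widetilde Y\le Z+\langle x,y-G\rangle+\big(\mathbb E[\widetilde Y\mid\mathrm{plan}]-\widetilde Y\big)+m+7.\tag{6}$$

We bound the sums of the first three terms separately.

**The block term.** Clipping moves $y_a$ toward $\bar G\in[0,B]$. Given the plan, $y_a$ has variance at most $B/p_a$ and mean in $[G_a,G_a+1/p_a]$. Therefore

$$\mathbb E[(\bar y_a-\bar G)^2\mid\mathrm{plan}]\le2(G_a-\bar G)^2+3B/p_a.$$

Replacing $x^*$ by $x$ in the sum of Lemma 7 changes that sum by at most $49B$. Since $x_a(1-x_a)\le\min\{u_a,x_a\}$,

$$\mathbb E[\Psi\mid\mathrm{plan}]\le\eta\,(2\mathcal E+48BKL+49B)\le\frac{\mathcal E}{512B}+KL.$$

Let $\mathbb E'$ denote expectation given the history before the block. By Lemma 8,

$$\mathbb E'Z\le KL-\frac{\mathbb E'\mathcal E}{512B}.\tag{7}$$

Next, $|Z|\le9mB$, and

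$$\Psi^2\le7mB\,\Psi,\qquad\Xi^2\le2m\mathcal E,\qquad\Big(\sum_k\Delta_k\Big)^2\le m\sum_k\Delta_k^2,\qquad\sum_k\Delta_k^2\le mB^2.$$

These inequalities give $\mathbb E'Z^2\lesssim m\,\mathbb E'\mathcal E+mBKL$. Take $\theta=C_1mB$ with $C_1$ large. The negative term of (7) then absorbs the term involving $\mathcal E$, so $\mathbb E'Z+\mathbb E'Z^2/\theta\le2KL$. By Lemma 3(a), it is likely that

$$\sum_{\rm blocks}Z\le2KL\lceil T/B\rceil+4C_1mB\ell\lesssim V.$$

**The estimates.** The terms $1/B$ in $y$ contribute at most $\sum_ax_a/p_a\le16KL$ per block to $\langle x,y-G\rangle$. At most $m$ arms are recorded in a round. Hence $\sum_ax_aO_{t,a}r_t(a)/p_a$ lies in $[0,16Lm]$. Its conditional mean is $\langle x,r_t\rangle\le m$, so its conditional variance is at most $16Lm^2$. Apply Lemma 3(a) to the centered variables with $\theta=mB\ge16Lm$. Their sum is likely at most $16LmT/B+4mB\ell\lesssim V$.

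**The rewards.** Given the plan, reveal the block one round at a time. A round yields reward in $[0,m]$ and moves each lead by at most one. A unit change of one lead changes the expected future reward by at most $1/8$. The Doob martingale of $\widetilde Y$ thus has increments of absolute value at most $2m$. By Lemma 3(a) with $\theta=mB$, the third terms of (6) likely sum to at most $4mT/B+4mB\ell\lesssim V$. $\square$

## 6 Communication

### 6.1 Parallel mailboxes

Messages are sent through named *mailboxes*, of which there are $N^{O(1)}$. A mailbox has a public *color*, one writer, and at most seven readers. At most one word, of $O(\ell)$ bits, is ever posted in it. The constants in these bounds do not depend on $C_Q$. Our programs obey two rules.

- **(M1)** The mailboxes that one player keeps posted at the same time have distinct colors.
- **(M2)** A player awaits one mailbox at a time. It reads its own mailboxes locally.

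There are six *tree colors* and $8L$ *routing colors*. For each round $t$, the row supplies:

- a mark $\kappa_t\in\{0,\dots,\ell+1\}$ with $\Pr(\kappa_t\ge k)=2^{-k}$ on this range;
- an active color, with probability $1/12$ for each tree color and $1/(16L)$ for each routing color;
- a uniform arm $\mathsf a_t(\mathfrak m)$ for every mailbox $\mathfrak m$;
- a fair bit $\chi_t(\mathfrak m,v)$ for every mailbox $\mathfrak m$ and word $v$.

**Algorithm 3** (Mailbox action). Apply the first rule that matches.

1. If $\kappa_t=0$, the player has a word $v$ posted in a mailbox $\mathfrak m$ of the active color, and $\chi_t(\mathfrak m,v)=1$, play $\mathsf a_t(\mathfrak m)$.
2. If $\kappa_t=0$, the player awaits a mailbox $\mathfrak m$ of the active color, and a private fair coin shows heads, *listen* by playing $\mathsf a_t(\mathfrak m)$. A positive observation is a *hit* for $\mathfrak m$. Once there are $Q$ hits, a word $v$ passes if $\chi_s(\mathfrak m,v)=0$ at each of the last $Q$ hits $s$. Accept the first word that passes.
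3. Play a fresh uniform arm.

A round is *open* if, according to the states at its start, every player will take the mailbox action in case $\kappa_t=0$.

**Lemma 11 (Support cost of a read).** *It is likely that the following holds for all players $i$, mailboxes $\mathfrak m$, and intervals $I$ of rounds. Suppose that, at the start of every round of $I$, the mailbox is posted and awaited by $i$. Suppose also that within $I$ the player listens only in open rounds. Then the open rounds of $I$ have support $O(K\ell)$ for a tree color, and $O(K\ell^2)$ for a routing color.*

*Proof.* Consider an open round in which $i$ awaits a posted mailbox $\mathfrak m$, whose color has probability $q$. With conditional probability at least $2^{-10}q$, all of the following occur:

- $\kappa_t=0$ and this color is active;
- rule 1 applies neither to the writer nor to $i$;
- the coin of $i$ shows heads, and the coins of the other readers show tails.

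These events do not involve the random arms. On them, $i$ is the only player who uses the variable $\mathsf a_t(\mathfrak m)$. The other players use at most $m-1$ further independent uniform arms. A hit therefore has conditional probability at least $2^{-10}qg_t/(eK)$.

Let $X_{i,t}$ indicate that round $t$ is open, the mailbox awaited by $i$ is posted, and $i$ has a hit. Apply Lemma 3(c) to these variables for each of the at most $mT^2\le N^2$ pairs $(i,I)$.

In an open round, a hit implies that the posted word has bit zero. Under the hypotheses, the word thus passes after at most $Q$ hits in $I$, so $\sum_{t\in I}X_{i,t}\le Q$. The open rounds of $I$ consequently have support $O(KQ/q)$. $\square$

We say that the reads of a program are arranged in *stages* if, once all earlier stages are complete, every unfinished read of the next stage is both posted and awaited. Lemma 11 bounds the support of a whole stage, however many reads it contains.

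### 6.2 Roll call and sweeps

Fix a binary tree on the players with depth at most $\ell$ and labels in preorder. The six tree colors distinguish roll call from planning, and distinguish messages to the parent, the first child, and the second child.

In the *roll call*, an informed player first reads an upward message from each child in turn. Unless it is the root, it then posts its own upward message and reads its parent's downward message. It is now *confirmed*, and it posts a downward message for each child. These posts are never withdrawn. Nobody is confirmed before everybody is informed. Once everybody is informed, the roll call has $O(\ell)$ stages.

A *sweep* is an upward pass followed by a downward pass. Suppose every player holds a bounded number of $O(\ell)$-bit grid values. The upward pass sends subtree sums. The downward pass gives each player the totals and the sums over all smaller labels. It may also broadcast a bounded number of values chosen by the root. A sweep has $O(\ell)$ stages.

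Every message of a sweep has its own mailbox. The writer withdraws it when posting the next message on the same directed edge. By then it has been read, so (M1) is respected without losing a message.

### 6.3 Computing the plan

**Lemma 12 (Distributed planning).** *There is a planning program that obeys (M1) and (M2), and that nobody finishes unless everybody runs it. It has $O(\ell^2)$ stages of tree reads and at most ten stages of routing reads. It determines a rounding $x$ of $x^*(z)$ as a function of $z$ and the groups, and draws the plan with private randomness of player 0. A player who has finished can execute Algorithm 2 and the update (4).*

*Proof.* **Marginals.** For a price $\mu$, maximize $\sum_a(\eta z_a-\mu)x_a+\operatorname{Ent}(x)$ under all constraints of $\mathcal P$ except $x([K])=m$. The problem separates by groups. With $\sigma(s)=1/(1+e^{-s})$, its solution is

$$x_a(\mu)=\max\{\gamma,\ \sigma(\eta z_a-\max\{\mu,\mu_i\})\}\qquad(a\in\mathcal G_i).$$

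Here $\mu_i\in[-\infty,\infty)$ is the infimum of the $\mu'$ for which $\sum_{a\in\mathcal G_i}\max\{\gamma,\sigma(\eta z_a-\mu')\}\le L-1$. Each coordinate depends only on its owner's scores. It is nonincreasing and 1-Lipschitz in $\mu$.

By (4), $0\le\eta z_a\le T$. At $\mu_0=\log((K-m)/m)$, every group has mass at least $|\mathcal G_i|m/K$. At $\mu_0+T$, every coordinate is at most $m/K$. So some $\mu^*\in[-N,N]$ gives total mass $m$, and then $x(\mu^*)=x^*$.

The players bisect $[-N,N]$. At each midpoint $\mu$, the owners compute grid values

$$\underline x_a\in[\max\{\gamma,x_a(\mu)-2/D\},\ x_a(\mu)],$$

and one sweep announces their sum. They stop if it lies in $[m-3K/D,m]$. A larger sum proves $\mu^*>\mu$, and a smaller one proves $\mu^*<\mu$. They stop at the latest when $|\mu-\mu^*|<1/(KD)$, which takes $O(\ell)$ sweeps.

At the final price, monotonicity gives

$$\|x(\mu)-x^*\|_1=\Big|\sum_ax_a(\mu)-m\Big|\le3K/D.$$

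Raise the coordinates of $\underline x$ toward one, in arm order, until their sum is $m$. This needs one sweep for the prefix sums of $1-\underline x_a$. The result $x$ satisfies $\|x-x^*\|_1\le8K/D=1/B$.

**Sampling.** One sweep supplies the prefix sums of $x$ and the root's draw $U$. Each owner now knows which of its arms are assigned, and to whom. Another sweep supplies the prefix sums of $u$ on $S$ and on its complement. It also broadcasts $W,U',U''$ and the coin that decides whether pairs are formed. Player $i$ now knows $I_i$. For its own arms, it knows the arm intervals, the pair numbers, and the probabilities $p_a$.

**Routing.** There are four families of mailboxes. Mailbox $(f,\iota)$ has color $(f,\iota\bmod2L)$. For pair $k$, put $\iota_k=\lfloor(U''+k)\bmod W\rfloor$. These integers are distinct.

1. The owner of $a_i$ posts $a_i$ in $(1,i)$, together with $\iota_k$ if $a_i$ belongs to pair $k$.
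2. After learning its own assigned arm, the owner of $a_i$ posts that arm in $(2,i)$.
3. The owner of the second arm of pair $k$ posts that arm in $(3,\iota_k)$.
4. For each integer $\iota$ with $\iota/2\in I'_i$, the owner of $a_i$ posts $a_i$ and $I'_i$ in $(4,\iota)$.

Player $i$ reads $(1,i)$, then $(2,i)$, then $(3,\iota_k)$ if it holds pair $k$. Finally it reads every $(4,\iota)$ such that $\iota/2\in[0,m-\beta W)$ is within distance one of $I_i$. There are at most seven of these. Each has at most seven readers, because player intervals have length at least $1/2$.

Every arm interval that meets $I_i$ contains one of these points $\iota/2$. The player thus learns everything that Algorithm 2 requires. Every player makes at most ten routing reads, and all routing words are posted once everybody has completed the first.

Within each family, one writer's indices lie among $2L$ consecutive integers. For families 1 and 2, this holds because its assigned arms have at most $L$ consecutive indices. For families 3 and 4, its arms occupy an interval of length at most $L$. This proves (M1).

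Finally, the first upward pass cannot end without every player, so nobody finishes unless everybody takes part. $\square$

## 7 Scheduling and local implementation

### 7.1 One local rule

The *participants* of a block are the players confirmed before it starts. At its start they withdraw their old planning posts and begin the planning program, with new mailbox names. Each participant resets its lead and its tick count to zero, and its *level* $\lambda_i$ to one. A block is *full* if everybody participates.

The row supplies a uniform $\zeta_t\in[K]$ for each round. The *clock arm* of player $i$ is $1+((i+\zeta_t)\bmod K)$. These arms are distinct.

Let $H=C_HK\ell^3$ exceed the sum, over all stages of Lemma 12, of the bounds in Lemma 11. Put

$$\tau_\lambda=KQ(2^{\lambda+2}-4),\qquad\lambda_*=\min\{\lambda\ge1:0.9\,\tau_{\lambda-1}>H\},\qquad H'=1.1\,\tau_{\lambda_*-1}\lesssim K\ell^3.$$

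**Algorithm 4** (One round at player $i$). Apply the first rule that matches.

1. If uninformed, or if unconfirmed in a window with $\xi_h=0$, follow Algorithm 1.
2. If a participant with $\lambda_i\le\kappa_t$, play the clock arm. Count a *tick* if $\lambda_i<\kappa_t$ and the observation is positive. Every $Q$ ticks raise $\lambda_i$ by one.
3. If a participant who has finished planning and has $\lambda_i\ge\lambda_*$, take the learning action of Algorithm 2 and apply (4).
4. Take the mailbox action of Algorithm 3.

A round is *clean* if everybody follows rule 3.

### 7.2 The clock

The players need not agree on the round in which planning ends. Clock rounds become rarer as the block proceeds, which lets a slow player catch up at small cost. Let $s_t$ be the support of the rounds that precede $t$ in its block, and define

$$\mathcal D=\{t:\ s_t<H'\ \text{ or }\ 2^{\kappa_t}>s_t/(5KQ)\},\qquad\Gamma=\sum_{t\in\mathcal D}g_t.$$

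**Lemma 13 (Cost of coordination).** *It is likely that every round of a full block outside $\mathcal D$ is clean, and that $\Gamma\lesssim V$.*

*Proof.* **Levels.** Fix a player, a level $\lambda\le\ell$, and an interval $I$ of rounds. Count the rounds of $I$ in which $\kappa_t>\lambda$ and the player's clock arm has reward one. This is a sum of independent indicators with mean $2^{-\lambda-1}\sum_{t\in I}g_t/K$. For large $C_Q$, Chernoff's inequality makes the following likely for all choices at once. The count is below $Q$ if its mean is at most $0.9Q$. It is at least $Q$ if its mean is at least $1.1Q-1$.

Work on this event, in a full block. Suppose that no tick has been lost to a collision before round $t$. A round contributes at most $1/4$ to the mean above. So a completed level $\lambda$ took support between $0.9$ and $1.1$ times $2^{\lambda+1}KQ$, and the current level has taken less than the upper value. A player at level $\lambda$ at the start of round $t$ therefore satisfies

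$$0.9\,\tau_{\lambda-1}\le s_t<1.1\,\tau_\lambda.\tag{8}$$

Since $s_t\le KT$, nobody reaches level $\ell$. Since $\tau_{\lambda+1}\ge2\tau_\lambda$, any two levels differ by at most one. If $\kappa_t>\lambda_i$ for some $i$, everybody thus plays its clock arm, and no tick is lost in round $t$. By induction, (8) holds throughout the block.

**Clean rounds.** If $s_t\le H$, then (8) puts every level below $\lambda_*$, so the round is open. By Lemma 11 and the choice of $H$, planning is finished before any round with $s_t>H$.

Now let $t\notin\mathcal D$. Then $s_t\ge H'>H$, and (8) puts every level at $\lambda_*$ or above. Also

$$2^{\lambda_i}>s_t/(4.4KQ)\ge2^{\kappa_t},$$

so rule 2 applies to nobody. The round is clean.

**Total support.** We have $\Pr(2^{\kappa_t}>y)\le1/y$ for $y>0$. When $s_t\ge K$, we also have $g_t/s_t\le2\log(1+g_t/s_t)$, and these logarithms telescope. The expected contribution of a block to $\Gamma$ is therefore at most

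$$H'+K+5KQ\sum_{t:\,s_t\ge H'}\frac{g_t}{s_t}\le H'+K+10KQ\log(KT)\lesssim K\ell^3.$$

Lemma 3(b) with $\theta=K$, together with (1), completes the proof. $\square$

### 7.3 Regret of the reference execution

**Lemma 14 (Launch).** *It is likely that the comparator earns $O(V)$ outside the full blocks.*

*Proof.* Proposition 6 covers the early windows. Call a window *late* if everybody is informed at its start but somebody is unconfirmed. Let $\varrho_h\le mw$ be the comparator's reward in window $h$.

Before the last confirmation no block is full, so nobody finishes planning. Until then, all rounds of late windows with $\xi_h=1$ are open. Readers of roll-call mailboxes are unconfirmed and listen for them only when $\xi_h=1$. Apply Lemma 11 to the $O(\ell)$ stages of the roll call, and charge the window of the last confirmation in full. This gives

$$\sum_{h\text{ late}}\xi_h\varrho_h\lesssim K\ell^2+mw.$$

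Whether a window is late is decided before its fair bit is read. By Lemma 3(c), it is likely that $\sum_{h\text{ late}}\varrho_h\lesssim K\ell^2+mw\ell\lesssim V$. Every block that starts after the last confirmation is full, and the wait for the first costs at most $mB$. $\square$

**Proposition 15 (Reference regret).** *It is likely that the reference execution has $\mathfrak R_T\lesssim V$.*

*Proof.* Let $\mathcal T$ be the set of rounds in full blocks. By Lemma 14, it suffices to bound the regret on $\mathcal T$. The scores are zero when $\mathcal T$ begins.

In each full block, regard the root's planning draws as made at the start. The plan is then defined even if planning does not finish. Run the ideal block from the actual starting scores, with the same row variables and private learning coins as the actual players. Let $O_{t,a}$, $y$ and $\widetilde Y$ refer to this ideal block.

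**Scores from above.** Recording decisions do not depend on the leads. In each round, the actual score increment is thus between zero and the ideal increment, with equality to the latter if the round is clean. Let $z^{\rm end}$ be the final score vector. Monotonicity of $\Phi$, the bound on $\Phi(0)$, and Proposition 10 make it likely that

$$\Phi(z^{\rm end})\le\sum_{\rm blocks}\widetilde Y+CV.\tag{9}$$

**Scores from below.** Fix an arm $a$, and reveal $\kappa_t$ before the other variables of round $t$. Apply Lemma 3(a), with $\theta=B$, to

$$X_t=-\mathbf 1\{t\in\mathcal T\setminus\mathcal D\}\,O_{t,a}r_t(a)/p_a .$$

On $\mathcal T\setminus\mathcal D$, its conditional mean is $-r_t(a)$ and its conditional second moment is at most $1/p_a$. By Lemma 13, it is therefore likely that, for all $a$,

$$z_a^{\rm end}\ge\sum_{t\in\mathcal T\setminus\mathcal D}\frac{O_{t,a}r_t(a)+1/B}{p_a}\ge\sum_{t\in\mathcal T\setminus\mathcal D}r_t(a)-4B\ell.$$

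When $x^\circ\in\mathcal P$, this yields

$$\Phi(z^{\rm end})\ge\langle x^\circ,z^{\rm end}\rangle\ge\sum_{t\in\mathcal T}r_t(S^*)-\gamma KT-\Gamma-4mB\ell.\tag{10}$$

Each of the last three terms is $O(V)$.

**Rewards.** A round that is not clean loses at most $g_t$ relative to the ideal block. In a clean round there is no collision, and only RESPOND decisions can differ. Couple these decisions through a common uniform variable. For one pair, they differ with conditional probability at most the difference of the two leads divided by $2B$.

The difference of the leads of $(a,b)$ changes only in rounds that are not clean, and then by at most $r_t(a)+r_t(b)$. The pairs are disjoint. So the sum of all lead differences is at most the support of those rounds in the block. On the event of Lemma 13, the conditional expected numbers of differing decisions sum to at most $\Gamma/2$.

By Lemma 3(b) with $\theta=m$, it is likely that at most $\Gamma+4m\ell$ decisions differ. Each costs at most one. Hence

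$$\sum_{\rm blocks}\widetilde Y\le\sum_{t\in\mathcal T}\sum_iY_{i,t}+2\Gamma+4m\ell.\tag{11}$$

Combining (9), (10) and (11) proves the claim. $\square$

## 8 Proof of the main theorem

In the reference execution, let $\mathsf F_{\rm index}$ be the event that an index other than $J$ would pass a test of Algorithm 1. Let $\mathsf F_{\rm word}$ be the event that a word not posted in the awaited mailbox would pass a test of Algorithm 3. Outside these events, the actual and reference executions coincide when they use the same private randomness.

*Proof of Theorem 1.* **A fixed table.** Condition on codes satisfying Lemma 4, and fix a binary matrix. Let $F_j$ be the probability, over private randomness, that the reference execution with $J=j$ has regret above $CV$ or satisfies $\mathsf F_{\rm word}$.

That execution reads no row other than row $j$. The variables $F_1,\dots,F_M\in[0,1]$ are therefore independent. Their means are $O(N^{-2})$, by Proposition 15 and Lemma 16 of Appendix A. By Hoeffding's inequality, their average exceeds its mean by $N^{-2}$ with probability at most $e^{-2N^3}$.

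There are at most $2^{KT}\le2^N$ binary matrices. Take a union bound, and use Lemma 17 of Appendix A for $\mathsf F_{\rm index}$. With probability at least $1-CN^{-32}$, the table then gives

$$\Pr(\mathfrak R_T>CV)=O(N^{-2})\qquad\text{for every binary matrix.}\tag{12}$$

**General rewards.** Each player replaces every observation $Y$ by a private Bernoulli variable of mean $\lfloor NY\rfloor/N$, and gives this bit to the protocol. At most one player observes a given entry of $r$ without collision. The resulting execution thus has the same law as an execution on a random binary matrix $r'$ with independent entries of means $\lfloor Nr_t(a)\rfloor/N$. Bound (12) applies conditionally on $r'$.

Hoeffding's inequality gives

$$\sum_tr_t(S^*)\le\sum_tr'_t(S^*)+1+C\sqrt{mT\ell}$$

except with probability $N^{-2}$. Azuma's inequality, applied to the $mT$ conversions one at a time, shows that the bits exceed the true total reward by at most $C\sqrt{mT\ell}$, with the same failure probability.

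Hence $\mathfrak R_T\lesssim V$ except with probability $O(N^{-2})$. This is at most $1/(2N)$ when $C_b$ is large. The bound on $R_T$ follows from $\mathfrak R_T\le mT\le N$. Section 9 proves the computational claims. $\square$

*Proof of Proposition 2.* Put $p=m/K\le1/2$ and $\varepsilon=\frac1{25}\min\{1,\sqrt{K/(mT)}\}$. Make each arm good independently with probability $p$. Draw independent Bernoulli rewards, with mean $1/2+\varepsilon$ on good arms and $1/2$ on the others. If $X$ is the number of good arms, then

$$\mathbb E\min\{m,X\}=m-\tfrac12\mathbb E|X-m|\ge m-\tfrac12\sqrt m\ge0.64\,m.$$

The comparator thus earns at least $mT/2+0.64\,\varepsilon mT$ in expectation.

Let $n_a^+$ and $n_a^-$ be the expected numbers of rounds in which $a$ is played, given that it is good or not good. Then $\sum_a(pn_a^++(1-p)n_a^-)\le mT$. We have $\mathrm{kl}(1/2,1/2+\varepsilon)\le4\varepsilon^2$. Even if all observations are pooled, the chain rule and Pinsker's inequality give $n_a^+-n_a^-\le\varepsilon T\sqrt{2n_a^-}$. By Cauchy–Schwarz,

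$$\sum_apn_a^+\le pmT+p(1-p)\sum_a(n_a^+-n_a^-)\le mT\big(\tfrac12+\varepsilon\sqrt{2mT/K}\big)\le0.56\,mT.$$

The players earn at most $mT/2+0.56\,\varepsilon mT$ in expectation. Some matrix therefore has $R_T\ge0.08\,\varepsilon mT$. $\square$

## 9 Finite computation and sampling

As in [Gan26a], the feedback interface supplies a quantized observation, here $\lfloor NY\rfloor$. Each row consists of $N^{O(1)}$ variables with finite ranges, so the table has $N^{O(1)}$ bits. Keys, indices and words are tested by exhaustive search over $N^{O(1)}$ candidates.

The weights of Algorithm 1 are at most $2^T$, and their denominators divide $d_i^T$. A score is a sum of at most $T$ rationals of $O(\ell)$ bits. Both can be stored exactly.

The values $\underline x_a$ require $x_a(\mu)$ only to accuracy $1/(2D)$. The logistic function can be evaluated to inverse-polynomial accuracy in polynomial time. If the group constraint binds, the owner bisects $[\mu,N]$ locally for $\mu_i$. As in Lemma 12, monotonicity turns an error in the group's mass into the same $\ell_1$ error. All other operations use rationals of polynomial length.

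Every random choice reduces to uniform draws from finite sets whose sizes have polynomially many bits, and there are $N^{O(1)}$ such draws. Implement each by rejection sampling from fair bits, with at most $C\ell$ attempts and a default output. For large $C$, this changes the laws of the table and of the private choices by at most $N^{-40}$ in total variation. The estimates of Section 8 leave room for this error.

## A Exceptional executions

A player whose accepted words make a step undefined plays arm $i+1$ for the rest of the game. This defines the strategy on every path. The rule is never invoked in the reference execution.

**Lemma 16 (False words).** *For a freshly sampled row, $\Pr(\mathsf F_{\rm word})\le N^{-2}$.*

*Proof.* Fix a player, a round $t$, a mailbox $\mathfrak m$, and a word $v$. The reference execution does not read the bits $\chi_s(\mathfrak m,v)$ before $v$ is posted in $\mathfrak m$. Until then it agrees with the execution in which these bits are replaced by zeros. The latter execution is independent of the true bits. Its last $Q$ hits through round $t$ therefore all carry true bit zero with probability at most $2^{-Q}$. There are $N^{O(1)}$ choices, with an exponent independent of $C_Q$. Choose $C_Q$ large. $\square$

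**Lemma 17 (False indices).** *With probability at least $1-N^{-32}$, the table has the following property. For every binary matrix and every value of $J$, the event $\mathsf F_{\rm index}$ has private probability at most $N^{-2}$.*

*Proof.* Fix the matrix and $J$. Condition on the whole table except the patterns $\varphi_{\nu,j}$ with $j\ne J$. The reference execution never reads those patterns, so its law is now fixed.

For a player $i$ and a window $h$, consider the probability that a wrong index would pass a test of $i$ in $h$, given that its key in $h$ is $\nu$. Let $f_\nu\in[0,1]$ be the average of this probability over all pairs $(i,h)$.

The variable $f_\nu$ depends only on $(\varphi_{\nu,j})_{j\ne J}$, so the $f_\nu$ are independent. Each test involves $Q$ fair bits that are independent of the execution. Hence $\mathbb Ef_\nu\le TM2^{-Q}\le N^{-3}$.

By Hoeffding's inequality, $M^{-1}\sum_\nu f_\nu\le2N^{-3}$ except with probability $e^{-2N}$. Keys are uniform, so in that case

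$$\Pr(\mathsf F_{\rm index})\le2mTN^{-3}\le N^{-2}.$$

A union bound over matrices and indices costs $2^NMe^{-2N}\le N^{-32}$. $\square$

## B Public construction

The constructor samples the codes and the $M$ rows independently and publishes them without testing them.

*Proof of Lemma 4.* For $Q\ge14\ell$, we have $M2^{-Q}\le2^{-Q/2}$. A union bound over sets of $Q$ rounds and sets of $L$ keys shows that (i) fails with probability at most

$$T^Q(M2^{-Q})^L\le2^{\ell Q-QL/2}=2^{-15\ell Q}.$$

For (ii), fix a set of $100Q$ rounds and one of the $M+1$ families of patterns. Each pattern independently has fewer than $25Q$ zeros on this set with probability at most $e^{-12Q}\le1/8$. More than $M/4$ patterns do so with probability at most $e^{-M/32}$. There are at most $(M+1)2^T$ choices. The two failure probabilities sum to less than $N^{-32}$. $\square$

## References

- [ABL14] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.
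- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
- [Ahl78] R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 44, 1978.
- [ALK20] P. Alatur, K. Y. Levy, and A. Krause. Multi-player bandits: The adversarial case. *Journal of Machine Learning Research*, 21(77), 2020.
- [BBS21] S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.
- [BLPS20] S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.
- [CCC+26] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.
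- [CZ19] H. Chen and C. Zheng. Fast and resource competitive broadcast in multi-channel radio networks. arXiv:1904.06328, 2019.
- [Gan26a] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026. Version with the bound $K^{5/2}\sqrt T\log^2N$.
- [Gan26b] C. Gan. Revised version of [Gan26a], with the bound $m^{3/2}\sqrt{KT}\log^2N$. arXiv:2610.05688.
- [HCT22] W. Huang, R. Combes, and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.
- [LM22] G. Lugosi and A. Mehrabian. Multiplayer bandits without observing collision information. *Mathematics of Operations Research*, 47(2), 2022.
- [LZ10] K. Liu and Q. Zhao. Distributed learning in multi-armed bandit with multiple players. *IEEE Transactions on Signal Processing*, 58(11), 2010.
- [Mad49] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3), 1949.
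- [McN59] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1), 1959.
- [Mor78] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.
- [New91] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.
- [SS21] C. Shi and C. Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. *IEEE Journal on Selected Areas in Information Theory*, 2(2), 2021.
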